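# How Many Stepsizes Can Be Tuned for Free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one stepsize to tune, noisy function values make stochastic convex optimization fully parameter-free, through a simple hyperparameter search (Attia and Koren, 2024). With $m$ stepsizes, one for each block of variables, the cost of searching is exponential in $m$. We prove that no self-tuning algorithm can avoid an exponential cost while keeping the tuned rate. In normalized units, tuned SGD has error $1/\sqrt T$ after $T$ queries, whereas the best error achievable without knowing the problem parameters is
$$\min\big\{2^{\Theta(m)}/\sqrt T,\ 1/T^{1/4}\big\},$$
up to factors polynomial in $m$ and in logarithms. Fully parameter-free methods therefore exist if and only if $m=O(\log\log T)$, and with logarithmically many stepsizes the query complexity is squared. The rate $T^{-1/4}$ is attained by a new self-tuning method that uses function values to audit the gradient oracle.

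## 1 Introduction

Stochastic gradient descent (SGD) is often run with a separate stepsize for each layer or group of parameters, because gradient magnitudes and distances to the solution can differ widely between groups. These stepsizes are usually chosen by trying many combinations and comparing the resulting losses. The number of combinations grows exponentially with the number of groups (see, e.g., Bergstra and Bengio, 2012), which is a main reason to want algorithms that tune themselves.

Attia and Koren (2024) asked when an algorithm can match tuned SGD given only crude ranges for the problem parameters, and whether self-tuning has any advantage over direct hyperparameter search. For convex problems with one stepsize, they showed that stochastic gradients alone do not suffice. Once noisy function values are also available, a simple search matches tuned SGD up to logarithmic factors. With one stepsize, then, self-tuning can gain only logarithmic factors over search. With $m$ stepsizes it could conceivably gain an exponential factor.

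There are good reasons to expect such a gain. If the distance to the solution is known in each block, AdaGrad handles all $m$ stepsizes at a constant cost. If the gradient bounds are known instead, parameter-free online methods handle them at a logarithmic cost. Moreover, a convex function of $m$ variables can be minimized from noisy values alone at the rate $\mathrm{poly}(m)/\sqrt T$ (Agarwal et al., 2013).

We show that when neither the distances nor the gradient bounds are known, the exponential cost is information-theoretically necessary. This holds even if each stepsize is known to take one of two values. A self-tuning method can reduce the dependence on $m$ to a polynomial only by accepting a slower rate in $T$, and we determine that rate to be $T^{-1/4}$.

### 1.1 Summary of contributions

Suppose that in block $i$ the stochastic gradients have norm at most $L_i$ and the distance to a minimizer is at most $D_i$. Tuned SGD then has error $\Lambda/\sqrt T$, where $\Lambda=\sum_iL_iD_i$. Let $\sigma_0$ bound the noise in the function values. For $m=1$, the condition under which the search of Attia and Koren is fully parameter-free is $\sigma_0=O(\Lambda)$.

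**Lower bound: the exponential cost of search is unavoidable.** Our main result (Theorem 3) shows that for $\Lambda/\sqrt T\le\sigma_0\le\Lambda$, every randomized algorithm has error
$$\widetilde\Omega\left(\min\left\{\frac{2^{m/12}\sigma_0}{\sqrt T},\ \frac{\sqrt{\Lambda\sigma_0}}{T^{1/4}}\right\}\right)$$
on some convex problem whose parameter ranges are polynomial in $m$ and $T$.

**Few stepsizes: exhaustive search.** A search over one bit per block achieves error $\widetilde O\big(m^{3/2}2^{m/2}(\Lambda+\sigma_0)/\sqrt T\big)$ (Theorem 1). For $\sigma_0=\Lambda$ and $m=O(\log T)$, its overhead is optimal up to logarithmic factors and the constant in the exponent.

**Many stepsizes: self-tuning at the optimal rate.** We give a method that needs no exponential search and achieves error
$$\widetilde O\left(\frac{m^2\Lambda+\sigma_0}{\sqrt T}+\frac{m\sqrt{\Lambda\sigma_0}}{T^{1/4}}\right)$$
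(Theorem 2). Its last term matches the lower bound in $\Lambda$, $\sigma_0$ and $T$. With exact function values, it recovers the tuned rate at a cost polynomial in $m$.

We do not determine the best constant in the exponent, or the best polynomial in $m$.

### 1.2 Additional related work

**Limits of parameter-free optimization.** Attia and Koren (2024), Carmon and Hinder (2024) and Khaled and Jin (2024) showed that joint uncertainty in distance and noise has a polynomial cost. Their constructions hide part of the gradient in a rare event, a device we also use. They concern a single stepsize, so this cost disappears given function values with noise $O(\Lambda)$. To our knowledge, no super-polylogarithmic price was previously known in the presence of such values. The exponential lower bounds of Cutkosky and Boahen (2017) concern the growth of adversarial gradients in online learning, rather than the number of hyperparameters.

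**Parameter-freeness through model selection.** Lawrence et al. (2025) give a reliable selection rule that uses an estimate of the Lipschitz constant, and apply it to adapt to several norms. Kreisler et al. (2026) remove this estimate for objectives composed of a model and a loss, by clipping the model's predictions. Zhao et al. (2026) derive search ranges from the data and obtain accelerated and universal rates. These model selection procedures evaluate each candidate separately, so applying them to a product grid has an exponential cost.

**Adaptation to many stepsizes.** Blockwise adaptation is well understood given either the distances (McMahan and Streeter, 2010; Duchi et al., 2011) or the gradient bounds (Orabona and Tommasi, 2017; Cutkosky and Orabona, 2018). For deterministic smooth problems, Kunstner et al. (2023) search for per-coordinate stepsizes efficiently using cutting planes.

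## 2 Preliminaries

**Notation.** We write $\log$ and $\ln$ for the binary and natural logarithms. The letters $c,C$ denote positive absolute constants whose values may change between appearances.

### 2.1 Optimization setup

Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, with a minimizer $w_\star$ and minimum $f^\star$. The coordinates are partitioned into $m$ known blocks. We write $w^i$ for block $i$ of $w$, and $\nabla_if$ for block $i$ of the gradient. The initial point is the origin.

We use the stochastic first-order oracle of Attia and Koren (2024). A query at $w$ returns a freshly drawn pair $(\tilde f,\tilde g)$ with $\mathbb E\tilde f=f(w)$ and $\mathbb E\tilde g=\nabla f(w)$. An instance has parameters $\sigma_0$ and $(L_i,D_i)_{i\le m}$ if, almost surely at every query,
$$|\tilde f-f(w)|\le\sigma_0,\qquad \|\tilde g^i\|\le L_i,\qquad\text{and}\qquad \|w_\star^i\|\le D_i .$$
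Thus $L_i$ accounts for both the Lipschitz constant and the gradient noise in block $i$. In particular, $\|\nabla_if\|\le L_i$.

### 2.2 Parameter-free algorithmic setup

An algorithm receives a query budget $T$, a failure probability $\delta$, and ranges $[L_{\min},L_{\max}]$ and $[D_{\min},D_{\max}]$ with positive endpoints that contain every $L_i$ and $D_i$. Set
$$\rho=\frac{L_{\max}D_{\max}}{L_{\min}D_{\min}},\qquad \Lambda=\sum_{i=1}^mL_iD_i,\qquad \Lambda_{\min}=mL_{\min}D_{\min},$$
so that $\Lambda\in[\Lambda_{\min},\rho\Lambda_{\min}]$. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(mT\rho/\delta)$. An algorithm is *fully parameter-free* if, whenever $\sigma_0\le\Lambda$, its error is $\widetilde O(\Lambda/\sqrt T)$ with probability at least $1-\delta$.

### 2.3 Tuned benchmark

Blockwise SGD performs the updates $w_{t+1}^i=w_t^i-\eta_ig_t^i$. Summing the usual regret bound over the blocks shows that its average iterate has expected error at most
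$$\sum_{i=1}^m\left(\frac{D_i^2}{2\eta_iT}+\frac{\eta_iL_i^2}{2}\right).$$
The tuned stepsizes $\eta_i=D_i/(L_i\sqrt T)$ make this equal to $\Lambda/\sqrt T$. We also use the trivial bound $f(0)-f^\star\le\Lambda$.

## 3 Parameter-Free Optimization with Many Stepsizes

Throughout this section, let
$$J=1+\lceil\log\rho\rceil,\qquad K=mJ,\qquad \iota=\ln(6mK/\delta).$$

Both of our algorithms are built from the following version of projected SGD. It takes radii $R_i$, a scale $B$, a set $S$ of active blocks, a perturbation level $\tau\in[0,1]$ and a length $n$.

> **Run$(R,B,S,\tau,n)$.** Set $x_1=0$. For $t=1,\dots,n$:
>
> 1. Draw $a_{t,1},\dots,a_{t,m}$ independently, with $\ln a_{t,i}$ uniform on $[0,\tau]$.
> 2. Set $y_t^i=a_{t,i}x_t^i$ for all $i$, and query a stochastic gradient $g_t$ at $y_t$.
> 3. For $i\in S$, let $x_{t+1}^i$ be the projection of $x_t^i-\frac{R_i^2}{B\sqrt n}a_{t,i}g_t^i$ onto the ball of radius $R_i$ about the origin. For $i\notin S$, keep $x_{t+1}^i=0$.
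>
> Output $\bar y=\frac1n\sum_ty_t$. Block $i$ *overflows* if $R_i\|g_t^i\|>2B$ for some $t$.

The part of the error that the observed gradients do not control is captured by the *discrepancies*
$$E_i=\sum_{t=1}^n\big(\nabla_if(y_t)-g_t^i\big)\cdot y_t^i .$$
The next lemma makes this precise. Lemmas 1, 3 and 4 are proved in Appendix A.

**Lemma 1.** *Suppose $B\ge\Lambda$, $R_i\ge D_i$ for all $i$, and $R_iL_i\ge B\sqrt n$ for all $i\notin S$. With probability at least $1-e^{-\iota}$, either some block overflows or*
$$f(\bar y)-f^\star\le2\tau\Lambda+28mB\sqrt{\iota/n}+\frac1n\sum_{i\in S}E_i .$$

Both algorithms end by *validating* a set $\mathcal C$ of candidates. They take $k=\lfloor T/(2|\mathcal C|)\rfloor$ fresh value samples at each candidate and return the one with the smallest average.

**Lemma 2** (Attia and Koren, 2024, Lemma 4). *If $k\ge1$, then with probability at least $1-\delta/2$ the returned point $\bar w$ satisfies*
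$$f(\bar w)\le\min_{w\in\mathcal C}f(w)+\sigma_0\sqrt{8\log(4|\mathcal C|/\delta)/k}.$$

### 3.1 Tuning by exhaustive search

If $L_i$ is within a factor $\sqrt n$ of the overflow threshold $2B/R_i$, the discrepancy of block $i$ is small. If $L_i$ is larger, the benchmark is generous enough that the block can be frozen. This is a blockwise form of the $\sqrt T$ tolerance and the Appendix C argument of Attia and Koren (2024). It leaves one unknown bit per block, and Algorithm 1 tries all possibilities.

> **Algorithm 1: Search over active blocks**
>
> 1. Set $\mathcal C=\{0\}$ and $n=\lfloor T/(2^{m+1}KJ)\rfloor$. If $n=0$, return $0$.
> 2. For each $B\in\{2^j\Lambda_{\min}:0\le j<J\}$, set every $R_i=D_{\max}$ and perform at most $K$ rounds:
>    - Execute Run$(R,B,S,0,n)$ for every $S\subseteq[m]$.
>    - If no block overflowed in any of these runs, add their outputs to $\mathcal C$ and move to the next $B$. Otherwise halve $R_i$ for each block that overflowed.
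> 3. Validate $\mathcal C$.

**Theorem 1.** *Algorithm 1 makes at most $T$ queries, and with probability at least $1-\delta$ its output satisfies*
$$f(\bar w)-f^\star=\widetilde O\left(\frac{m^{3/2}\,2^{m/2}(\Lambda+\sigma_0)}{\sqrt T}\right).$$

The base of the exponential is an absolute constant. For a plain grid over the $m$ stepsizes it would grow with $\log\rho$.

*Proof of Theorem 1.* If $n=0$, the claim follows from $f(0)-f^\star\le\Lambda$. Otherwise, steps 2 and 3 each use at most $T/2$ queries. Since the runs with $S=\emptyset$ output $0$, we have $|\mathcal C|\le2^mJ\le T/2$.

Fix a grid value $B\in[\Lambda,2\Lambda]$. Block $i$ can overflow only if $R_iL_i>2B\ge2L_iD_i$, so halving preserves $R_i\ge D_i$. Each radius is therefore halved at most $J-1$ times, and one of the $K$ rounds has no overflow.

In each round, consider the run with $S=\{i:R_iL_i<B\sqrt n\}$, a set determined before the round begins. We bound its discrepancies with the following lemma.

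**Lemma 3.** *Let $X_1,\dots,X_n$ be adapted, with $|X_t|\le H$, and let $b>0$. With probability at least $1-2e^{-\iota}$, either $\max_t|X_t|>b$ or*
$$\sum_t(\mathbb E_{t-1}X_t-X_t)\le2b\sqrt{2n\iota}+H\iota .$$

For $i\in S$, take $X_t=g_t^i\cdot x_t^i$, $H=B\sqrt n$ and $b=2B$. Unless block $i$ overflows, this gives $E_i\le7B\iota\sqrt n$.

Over all $K$ rounds, Lemmas 1 and 3 fail with total probability at most $K(2m+1)e^{-\iota}\le\delta/2$. Outside this event, the round without overflow contributes a candidate with error at most
$$\frac{35mB\iota}{\sqrt n}=\widetilde O\left(\frac{m^{3/2}2^{m/2}\Lambda}{\sqrt T}\right).$$
By Lemma 2, validation adds $\widetilde O\big(\sigma_0\sqrt{m2^m/T}\big)$. ∎

### 3.2 Self-tuning with audited gradients

Our second algorithm measures the discrepancies. Although a block may have many coordinates, $E_i$ involves only one directional derivative per step, namely $P_{t,i}=\nabla_if(y_t)\cdot y_t^i$. Function values can estimate this derivative without relying on the gradient oracle.

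Let $\varphi_{t,i}(b)$ be the value of $f$ at the point obtained from $y_t$ by replacing block $i$ with $b\,x_t^i$. Then $P_{t,i}=a_{t,i}\varphi_{t,i}'(a_{t,i})$, and its average over $a_{t,i}$ is exactly a finite difference:
$$\frac1\tau\int_0^\tau e^s\varphi_{t,i}'(e^s)\,ds=\frac{\varphi_{t,i}(e^\tau)-\varphi_{t,i}(1)}{\tau}.\tag{1}$$

This is the smoothing idea of Flaxman et al. (2005), with multiplicative perturbations in the spirit of Abernethy et al. (2008). We use the estimates only to test the gradients. A failed test shows that the radius of that block is too large.

> **Algorithm 2: Audited SGD**
>
> 1. Let $\mathcal G$ consist of the pairs $(B,\tau)=(2^j\Lambda_{\min},2^{-k})$ with $0\le j<J+\lceil\log T\rceil$ and $0\le k\le\lceil\log T\rceil$. Set $\mathcal C=\{0\}$ and $n=\lfloor T/(10mK|\mathcal G|)\rfloor$. If $n=0$, return $0$.
> 2. For each $(B,\tau)\in\mathcal G$, set every $R_i=D_{\max}$ and perform at most $K$ rounds:
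>    - Execute Run$(R,B,[m],\tau,n)$. At each step $t$ and for each block $i$, also query noisy values $v_0,v_1,v_2,v_3$ of $\varphi_{t,i}$ at $0,\,1,\,e^\tau,\,e^\tau+1$, and set $\hat P_{t,i}=(v_2-v_1)/\tau$.
>    - *Flag* block $i$ if it overflowed, if $\max\{|v_1-v_0|,|v_3-v_2|\}>4B$ at some step, or if $\sum_t(\hat P_{t,i}-g_t^i\cdot y_t^i)>20B\sqrt{n\iota}$.
>    - If no block is flagged, add $\bar y$ to $\mathcal C$ and move to the next pair. Otherwise halve $R_i$ for each flagged block.
> 3. Validate $\mathcal C$.

**Theorem 2.** *Algorithm 2 makes at most $T$ queries, and with probability at least $1-\delta$ its output satisfies*
$$f(\bar w)-f^\star=\widetilde O\left(\frac{m^2\Lambda+\sigma_0}{\sqrt T}+\frac{m\sqrt{\Lambda\sigma_0}}{T^{1/4}}\right).$$

The rate $T^{-1/4}$ comes from balancing the cost $\tau\Lambda$ of perturbing the iterates against the accuracy $\sigma_0/(\tau\sqrt T)$ of the audit. In bandit optimization, the analogous rate can be improved by better algorithms. Section 4 shows that here it cannot.

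The proof rests on the following lemma. Its second part holds no matter how large $L_i$ is.

**Lemma 4.** *Suppose $\sigma_0\le\tau B$, and fix a round and a block $i$. With probability at least $1-2e^{-\iota}$, both of the following hold:*

*(i) If $R_iL_i\le2B$, then block $i$ is not flagged.*

*(ii) If block $i$ is not flagged, then $E_i\le74B\sqrt{n\iota}$.*

*Proof of Theorem 2.* The case $n=0$ is again trivial. Otherwise, an audited step costs $4m+1\le5m$ queries, so the budget is respected. Validation adds $\widetilde O(\sigma_0/\sqrt T)$ to the error of the best candidate. It remains to show that $\mathcal C$ contains a good candidate with probability at least $1-\delta/2$.

Let $\tau_\star=\max\{m\sqrt{\sigma_0/\Lambda}\,T^{-1/4},\,1/T\}$. If $\tau_\star>1$, the candidate $0$ suffices. Otherwise, choose a grid value $\tau\in[\tau_\star,2\tau_\star]$. Then
$$\sigma_0/\tau\le\sqrt{\Lambda\sigma_0}\,T^{1/4}/m\le\Lambda T .$$
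Hence the grid contains some $B\in[B_\star,2B_\star]$, where $B_\star=\max\{\Lambda,\sigma_0/\tau\}$.

For this pair, apply Lemma 4 to every round and block, and apply Lemma 1 to every round that begins with all $R_i\ge D_i$. The total failure probability is at most $\delta/2$.

By Lemma 4(i), a radius is halved only when $R_iL_i>2B$. As in the proof of Theorem 1, the inequalities $R_i\ge D_i$ are preserved and some round ends without flags. By Lemmas 1 and 4(ii), the output of that round has error at most
$$2\tau\Lambda+102\,mB\sqrt{\iota/n}=\widetilde O\left(\tau\Lambda+\frac{m^2(\Lambda+\sigma_0/\tau)}{\sqrt T}\right).$$
Substituting $\tau$ gives the claim. ∎

## 4 Information-Theoretic Limits to Self-Tuning

Theorem 1 pays exponentially in $m$, and Theorem 2 pays polynomially in $T$. Our main result is that every algorithm must pay one of these two costs.

**Theorem 3.** *There are absolute constants $c,C_0>0$ with the following property. Let $m,T\ge C_0$, $\Lambda>0$ and $\sigma_0\in[\Lambda/\sqrt T,\Lambda]$. There exist parameter ranges with $\rho=mT^2$, and a finite family of $m$-block instances within these ranges, each with $\sum_iL_iD_i=\Lambda$ and value noise at most $\sigma_0$, such that every randomized $T$-query algorithm satisfies, on some instance in the family,*
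$$f(\bar w)-f^\star\ \ge\ \frac{c}{\min\{m,\log T\}^2}\,\min\left\{\frac{2^{m/12}\sigma_0}{\sqrt T},\ \frac{\sqrt{\Lambda\sigma_0}}{T^{1/4}}\right\}$$
*with probability at least $1/2$.*

The algorithm may know the entire family, including $\Lambda$, $\sigma_0$ and a Lipschitz bound for $f$. The pairs $(L_i,D_i)$ take only two values, so each block has just two candidate stepsizes.

To combine the three theorems, define the *price* $\mathcal P(m,T)$ as the infimum of the numbers $\alpha$ with the following property. For all ranges with $\rho\le T^3$, some $T$-query algorithm has error at most $\alpha\Lambda/\sqrt T$, with probability at least $2/3$, on every instance with $\sigma_0\le\Lambda$.

**Corollary 4.** *For $C_0\le m\le T$,*
$$\widetilde\Omega\big(\min\{2^{m/12},T^{1/4}\}\big)\ \le\ \mathcal P(m,T)\ \le\ \widetilde O\big(m^2\min\{2^{m/2},T^{1/4}\}\big).$$
*In particular, fully parameter-free optimization is possible if and only if $m=O(\log\log T)$. For $3\log T\le m\le\operatorname{polylog}T$, the optimal error is $\widetilde\Theta(\Lambda/T^{1/4})$.*

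### 4.1 The hard family

We hide a bandit problem with exponentially many arms inside a convex function. Each assignment $z$ of stepsizes leads to a point $u_z$, and one of these points is better than the others by about $\epsilon$.

Convexity is the obstacle. At the average of the points $u_z$, the gradient must be correlated with the direction of the best one, so it carries information about all arms at once. We will place this information in the blocks where the best point vanishes. In those blocks $D_i$ is tiny, so $L_i$ can be large enough to conceal it.

**Flows on a tree.** Fix $h\ge1$ and let $N=2^h$. There is a coordinate $x_v$ for each nonempty binary string $v$ of length at most $h$. We use the convention $x_\emptyset=1$, and call the strings of length $h$ *leaves*. For $j\in[h]$ and $b\in\{0,1\}$, block $(j,b)$ consists of the strings of length $j$ that end in $b$.

For a leaf $z$, call the blocks $(j,z_j)$ *quiet* and the blocks $(j,\bar z_j)$ *noisy*, where $\bar z_j=1-z_j$. Let $u_z$ be the indicator vector of the nonempty prefixes of $z$. It has norm one in each quiet block and vanishes in the noisy blocks.

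Define
$$r_v(x)=x_v-x_{v0}-x_{v1}\quad(|v|<h),\qquad b_z(x)=1-\sum_{j=1}^hx_{z_1\cdots z_{j-1}\bar z_j}.$$
The vector $r(x)$ measures the violation of flow conservation, and $r(u_z)=0$. Telescoping along the path to $z$ gives
$$s_z(x):=b_z(x)-x_z=\sum_{j=0}^{h-1}r_{z_1\cdots z_j}(x).\tag{2}$$

Thus, when $r(x)=0$, the flow reaching $z$ has two expressions. The expression $x_z$ uses a quiet block, while $b_z(x)$ uses only noisy blocks. The underlying fact, that distinct paths separate exactly once, is also used to turn decision trees into dual adversary solutions in quantum query complexity (e.g., Beigi and Taghavi, 2020).

**The perturbations.** A reward of $x_z$ would be exposed by gradients, and a reward of $b_z(x)$ would be exposed by function values. We interpolate between the two.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $\int_0^\infty\chi=3/2$. For $W\in(0,1/4]$, define
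$$\phi(\alpha,\beta)=\alpha+\chi\!\left(\frac\alpha W\right)\left(\beta\,\chi\!\left(\frac{\beta}{3W}\right)-\alpha\right),\qquad \kappa(x)=\chi\!\left(\frac{\|x\|^2}{4h}\right),$$
$$\phi_z(x)=\phi\big(x_z,b_z(x)\big),\qquad \Phi_z(x)=\kappa(x)\phi_z(x).$$

The function $\Phi_z$ vanishes outside the ball $\mathcal B=\{x:\|x\|^2\le8h\}$, and $\|\nabla\kappa\|\le C/\sqrt h$. We can write $\phi(\alpha,\beta)=\alpha+W\Gamma(\alpha/W,\beta/W)$, where $\Gamma$ is a fixed bounded function with bounded first and second derivatives. Hence
$$|\Phi_z(x)|\le|\phi_z(x)|\le|x_z|+CW.\tag{3}$$

For $|\alpha|\le W$, the function $\phi$ does not depend on $\alpha$. The chain rule therefore gives
$$\nabla\Phi_z(x)=\phi_z(x)\nabla\kappa(x)+\lambda_z(x)\,e_z+\nu_z(x).\tag{4}$$
Here $e_z$ is the coordinate vector of $z$. The scalar $\lambda_z=\kappa\,\partial_\alpha\phi$ satisfies $|\lambda_z|\le C$ and vanishes unless $|x_z|>W$. The vector $\nu_z=\kappa\,\partial_\beta\phi\,\nabla b_z$ is supported on the noisy blocks and has norm at most $C$ in each of them.

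The functions $-\Phi_z$ are not convex. The key lemma, proved in Appendix B, shows that adding one function, independent of $z$, makes all of them convex while preserving the advantage of $u_z$.

**Lemma 5.** *There is a differentiable, convex, $(Ch^{3/2}/W)$-Lipschitz function $F\ge0$ such that, for every leaf $z$, the function $F-\Phi_z$ is convex and is minimized at $u_z$, with minimum at most $-1/4$.*

### 4.2 Proof of the lower bound

*Proof of Theorem 3.* We first construct the instances at a convenient scale and rescale them at the end.

**Parameters.** Let $h=\min\{\lfloor m/2\rfloor,\lceil3\log T\rceil\}$ and $\sigma=\sigma_0/\Lambda\in[T^{-1/2},1]$. Pad the construction with $m-2h$ blocks on which nothing depends. For a small absolute constant $c_0$, set
$$W=\max\left\{\Big(\frac hN\Big)^{1/6},\ \Big(\frac{h\sigma}{\sqrt T}\Big)^{1/2}\right\},\qquad \epsilon=\frac{c_0\sigma}{W\sqrt T},\qquad f_z=\epsilon(F-\Phi_z).$$
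Taking $C_0$ large makes $W$ smaller than any prescribed absolute constant. The definition of $W$ gives $W^2\ge h\sigma/\sqrt T\ge h/T$ and $W^6\ge h/N$. Consequently,
$$\epsilon\le\frac{c_0W}{h},\qquad \epsilon\le\frac{c_0\sigma}{\sqrt h},\qquad \frac hN\le W^6.\tag{5}$$

**The oracle.** Outside $\mathcal B$, the oracle returns the exact value and gradient, which do not depend on $z$.

For $x\in\mathcal B$, let $H(x)$ be the set of leaves $y$ with $|x_y|>W$, so that $|H(x)|\le8h/W^2$. The oracle for $f_z$ draws independent $\pm1$ variables $X$, $Y$ and $(Z_y)_{y\in H(x)}$ with means
$$\mathbb EX=\frac{2\epsilon\Phi_z(x)}\sigma,\qquad \mathbb EY=\epsilon\phi_z(x),\qquad \mathbb EZ_y=\frac{\epsilon\lambda_z(x)}W\,\mathbf 1\{y=z\}.$$
By (3) and (5), these means lie in $[-\frac12,\frac12]$ when $c_0$ is small. The oracle also draws an independent $\zeta\sim\mathrm{Bernoulli}\big(1/(8T)\big)$, and returns
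$$\tilde f=\epsilon F(x)-\frac\sigma2X,$$
$$\tilde g=\epsilon\nabla F(x)-Y\,\nabla\kappa(x)-W\sum_{y\in H(x)}Z_ye_y-8T\epsilon\,\zeta\,\nu_z(x).$$
The value is unbiased with noise at most $\sigma$, and the gradient is unbiased by (4).

By Lemma 5 and (5), the first three terms of $\tilde g$ have total norm at most $L:=C\sqrt h$, where we take $C\ge1$. The last term vanishes in the quiet blocks, and has norm at most $(T-1)L$ in every other block when $c_0$ is small. Since $u_z$ minimizes $f_z$, valid parameters are
$$(L_i,D_i)=\begin{cases}(L,\ 1)&\text{in the }h\text{ quiet blocks},\\ \big(TL,\ 1/(mT)\big)&\text{in all other blocks.}\end{cases}$$
These give $\rho=mT^2$. The sum $\Lambda'=\sum_iL_iD_i$ does not depend on $z$ and lies in $[hL,2hL]$.

**Indistinguishability.** Fix an algorithm. Let $\mathbb P_z$ be the joint law of its internal randomness, its queries and the signs $X,Y,Z_y$, when it is run on instance $z$ with $\zeta$ replaced by $0$. This experiment can be coupled with the true one so that they agree with probability at least $7/8$.

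When $\zeta=0$, the reply is a function of the query and the signs, and this function does not depend on $z$. Let $\mathbb P_0$ be the law obtained by making all signs unbiased.

The KL divergence of an unbiased sign from a sign with mean $\mu$ is $-\frac12\ln(1-\mu^2)$, which is at most $\mu^2$ for $|\mu|\le\frac12$. In the chain rule for $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)$, a query outside $\mathcal B$ contributes nothing, and a query at $x\in\mathcal B$ contributes at most
$$C\epsilon^2\left(\frac{x_z^2+W^2}{\sigma^2}+\frac{\mathbf 1\{z\in H(x)\}}{W^2}\right).$$
For every such $x$, by (5) and $\sigma\le1$, the average of this quantity over $z$ is at most
$$C\epsilon^2\left(\frac{8h/N+W^2}{\sigma^2}+\frac{8h}{NW^4}\right)\le\frac{C\epsilon^2W^2}{\sigma^2}=\frac{Cc_0^2}T .$$
The expectations in the chain rule are all taken under $\mathbb P_0$, so
$$\frac1N\sum_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le Cc_0^2 .$$
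For small $c_0$, Pinsker's and Jensen's inequalities give $\frac1N\sum_z\mathrm{TV}(\mathbb P_0,\mathbb P_z)\le\frac18$.

**No point solves many instances.** We have $F\ge0$ and $\min f_z\le-\epsilon/4$. Thus $f_z(x)-\min f_z<\epsilon/8$ implies $\Phi_z(x)>1/8$. For small $W$, (3) then forces $x\in\mathcal B$ and $|x_z|\ge1/16$. Any given $x$ satisfies these conditions for at most $2048h$ leaves.

Under $\mathbb P_0$, the probability that the output has error below $\epsilon/8$ on $f_z$, averaged over $z$, is therefore at most $2048h/N\le\frac18$. Adding the total variation and coupling errors, the average success probability in the true experiments is at most $\frac38$. Hence, for some $z$, the error is at least $\epsilon/8$ with probability at least $1/2$.

**Rescaling.** Multiply the objectives and oracles by $\Lambda/\Lambda'$. Now $\sum_iL_iD_i=\Lambda$, and the value noise is at most $\sigma\Lambda=\sigma_0$. The error bound becomes
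$$\frac{\Lambda\epsilon}{8\Lambda'}\ \ge\ \frac{c\,\sigma_0}{h^{3/2}W\sqrt T}\ \ge\ \frac c{h^2}\min\left\{\frac{2^{h/6}\sigma_0}{\sqrt T},\ \frac{\sqrt{\Lambda\sigma_0}}{T^{1/4}}\right\}.$$
If $h=\lfloor m/2\rfloor$, then $2^{h/6}\ge2^{m/12}/2$. Otherwise $2^{h/6}\ge\sqrt T$, and the second term is the smaller one because $\sigma_0\ge\Lambda/\sqrt T$. In both cases $h\le4\min\{m,\log T\}$, and the theorem follows. ∎

## A Proofs of Section 3

We use Azuma's inequality in the following form: a sum of $n$ martingale differences, each bounded in absolute value by $b$, exceeds $b\sqrt{2n\iota}$ with probability at most $e^{-\iota}$. Note that $1\le a_{t,i}\le e^\tau\le1+2\tau\le3$.

### A.1 Proof of Lemma 1

Define $u_t$ by $u_t^i=a_{t,i}w_\star^i$. Since $\|\nabla_if\|\le L_i$, we have $f(u_t)\le f^\star+2\tau\Lambda$. By convexity,
$$\sum_t\big(f(y_t)-f(u_t)\big)\le\sum_i\sum_ta_{t,i}g_t^i\cdot(x_t^i-w_\star^i)+\sum_{i\in S}E_i+\sum_t\big(g_t-\nabla f(y_t)\big)\cdot u_t .$$
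The last sum consists of martingale differences bounded by $6\Lambda\le6B$. It is at most $9B\sqrt{n\iota}$ with probability at least $1-e^{-\iota}$.

Suppose no block overflows, so that $\|a_{t,i}g_t^i\|\le6B/R_i$. For $i\in S$, the point $w_\star^i$ lies in the projection ball. The regret bound for projected gradient descent with $\eta_i=R_i^2/(B\sqrt n)$ bounds the contribution of block $i$ to the double sum by
$$\frac{R_i^2}{2\eta_i}+\frac{\eta_in}2\Big(\frac{6B}{R_i}\Big)^2\le19B\sqrt n .$$
For $i\notin S$ we have $x_t^i=0$, and the contribution is at most
$$\frac{6nBD_i}{R_i}\le6\sqrt n\,L_iD_i\le6B\sqrt n .$$
Summing over the blocks, dividing by $n$ and applying Jensen's inequality proves the lemma. ∎

### A.2 Proof of Lemma 3

Let $p_t=\Pr_{t-1}(|X_t|>b)$ and $X_t'=X_t\mathbf 1\{|X_t|\le b\}$. Since $e^p(1-p)\le1$, the process
$$\prod_{s\le t}e^{p_s}\mathbf 1\{|X_s|\le b\}$$
is a nonnegative supermartingale starting at $1$. By Markov's inequality, with probability at least $1-e^{-\iota}$, either $\max_t|X_t|>b$ or $\sum_tp_t\le\iota$.

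When $\max_t|X_t|\le b$, we have $X_t=X_t'$ for every $t$, so
$$\sum_t(\mathbb E_{t-1}X_t-X_t)\le\sum_t(\mathbb E_{t-1}X_t'-X_t')+H\sum_tp_t .$$
Azuma's inequality bounds the first sum on the right by $2b\sqrt{2n\iota}$ with probability at least $1-e^{-\iota}$. A union bound finishes the proof. ∎

### A.3 Proof of Lemma 4

Condition on the history before step $t$ and on $(a_{t,j})_{j\ne i}$. This determines $\varphi_{t,i}$. By (1) and the unbiasedness of the oracle, the three variables $P_{t,i}$, $\hat P_{t,i}$ and $g_t^i\cdot y_t^i$ have the same conditional mean $\bar P_{t,i}$. Moreover,
$$|\hat P_{t,i}-\bar P_{t,i}|\le2\sigma_0/\tau\le2B .$$

**(i)** Suppose $R_iL_i\le2B$. The block cannot overflow, and $|\varphi_{t,i}'|\le2B$ everywhere. Hence $|v_1-v_0|$ and $|v_3-v_2|$ are at most $2B+2\sigma_0\le4B$.

Also $|g_t^i\cdot y_t^i|\le6B$ and $|\hat P_{t,i}|\le8B$. The variables $\hat P_{t,i}-g_t^i\cdot y_t^i$ are thus martingale differences bounded by $14B$. With probability at least $1-e^{-\iota}$, their sum is at most $20B\sqrt{n\iota}$, and the block is not flagged.

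**(ii)** Let $I_t$ indicate the event that
$$|\varphi_{t,i}(1)-\varphi_{t,i}(0)|\le6B\quad\text{and}\quad|\varphi_{t,i}(e^\tau+1)-\varphi_{t,i}(e^\tau)|\le6B .$$
This indicator is determined by the conditioning above. By convexity, the derivative $\varphi_{t,i}'$ on $[1,e^\tau]$ lies between these two differences. Thus $I_t=1$ implies $|P_{t,i}|\le18B$ and $|\bar P_{t,i}|\le18B$.

The variables $I_t(P_{t,i}-\hat P_{t,i})$ are therefore martingale differences bounded by $38B$. With probability at least $1-e^{-\iota}$, their sum is at most $54B\sqrt{n\iota}$.

If the block is not flagged, then every $I_t$ equals $1$, because $\sigma_0\le B$. In that case
$$E_i=\sum_tI_t(P_{t,i}-\hat P_{t,i})+\sum_t(\hat P_{t,i}-g_t^i\cdot y_t^i)\le74B\sqrt{n\iota}.\qquad∎$$

## B Proofs of Section 4

### B.1 Proof of Lemma 5

Adding enough curvature everywhere to offset $\Phi_z$ would erase the advantage of $u_z$. Near the set $\{r=0\}$, however, little curvature is needed along the leaf coordinates. We therefore add a small amount everywhere, and switch on a larger amount away from the points $u_z$.

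**Construction.** Let $p$ be the even function with
$$p(0)=p'(0)=0,\qquad p''(\alpha)=\frac1{3W}\,\chi\!\left(\frac{\alpha}{2W}\right).$$
Then $p\ge0$ and $0\le p''\le1/(3W)$, with $p''=1/(3W)$ on $[-2W,2W]$. Since $4W\le1$ and $\int_0^\infty\chi=3/2$, we also have $p'(1)=1$ and $p(1)\le1$.

Fix a smooth, convex, nondecreasing function $\pi$ that vanishes on $(-\infty,0]$ and has $\pi'=1$ on $[1,\infty)$. Let $A>4$ be an absolute constant to be chosen, and let $\omega=W/(A^2h^{3/2})$. With sums ranging over the leaves $y$, define
$$U(x)=A\sum_yp(x_y)+A\|x\|^2+\sqrt{1+\|r(x)\|^2/\omega^2},$$
$$F_0(x)=\sum_y\Big(\frac{x_y^2}4+\frac{p(x_y)}2\Big)+\frac{Ah}W\|r(x)\|^2+\pi\big(U(x)-U_\star\big).$$
Here $U_\star=Ap(1)+Ah+1$ is the common value of $U$ at the points $u_z$. Both $U$ and $F_0$ are smooth, convex and nonnegative.

**Convexity of $F_0-\Phi_z$.** Fix a point $x$ and a direction $\xi$. For a function $\Psi$, write $\Psi''$ for its second derivative at $x$ along $\xi$.

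Let $M$ be the linear part of the affine map $r$. It satisfies $\|M\|\le1+\sqrt2\le3$. Put $\dot s=\nabla s_z\cdot\xi$ and $I=\mathbf 1\{|x_z|\le2W\}$. By (2) and Cauchy–Schwarz,
$$|s_z(x)|\le\sqrt h\,\|r(x)\|,\qquad \dot s^2\le h\|M\xi\|^2 .$$
It follows that
$$F_0''\ \ge\ \frac{I\xi_z^2}{6W}+\frac{2A\dot s^2}W+\big[\pi(U-U_\star)\big]'',\tag{6}$$
where the last term is nonnegative.

We need two upper bounds on $\Phi_z''$. In both, $C_1\ge1$ is an absolute constant depending only on $\chi$.

For the first, note that the second derivatives of $\phi$ are $O(1/W)$ and vanish when $|\alpha|>2W$, while $\nabla b_z\cdot\xi=\xi_z+\dot s$. On $\mathcal B$, both $|\phi_z|$ and $\|\nabla\phi_z\|$ are $O(\sqrt h)$. Also $\|\nabla\kappa\|=O(h^{-1/2})$ and $\|\nabla^2\kappa\|=O(1/h)$. The product rule therefore gives, at every $x$,
$$\Phi_z''\ \le\ \frac{C_1}W\big(I\xi_z^2+\dot s^2\big)+C_1\|\xi\|^2.\tag{7}$$

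For the second, suppose $\|x\|^2<4h$ and $|s_z(x)|<W$. Near $x$ we have $\kappa=1$, and $|b_z|<3W$ wherever $\chi(x_z/W)\ne0$. Hence $\Phi_z=x_z+\chi(x_z/W)s_z$ in a neighborhood of $x$. Differentiating twice and applying Young's inequality to the cross term,
$$\Phi_z''=\frac{\chi''(x_z/W)\,s_z\,\xi_z^2}{W^2}+\frac{2\chi'(x_z/W)\,\xi_z\dot s}W\ \le\ \Big(\frac{C_1|s_z|}W+\frac1{12}\Big)\frac{I\xi_z^2}W+\frac{C_1\dot s^2}W.\tag{8}$$

Now set $A=48C_1$ and consider two cases.

*Case 1: $U(x)>U_\star+1$.* The last term of (6) equals $U''$, which is at least
$$\frac{AI\xi_z^2}{3W}+2A\|\xi\|^2 .$$
Comparing (6) with (7) gives $F_0''\ge\Phi_z''$.

*Case 2: $U(x)\le U_\star+1$.* Then
$$A\|x\|^2+\sqrt{1+\|r(x)\|^2/\omega^2}\le A(h+1)+2 .$$
This implies $\|x\|^2\le3h$ and $\|r(x)\|\le4Ah\omega$. Consequently $|s_z(x)|\le4W/A<W$, so (8) applies with $C_1|s_z|/W\le1/12$. Comparing (6) with (8) again gives $F_0''\ge\Phi_z''$.

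Thus $F_0-\Phi_z$ is convex.

**The minimizer.** Near $u_z$ we have $\Phi_z(x)=x_z$. Since $r(u_z)=0$ and $\pi(0)=\pi'(0)=0$,
$$\nabla F_0(u_z)=\Big(\frac12+\frac{p'(1)}2\Big)e_z=e_z,\qquad F_0(u_z)=\frac14+\frac{p(1)}2\le\frac34 .$$
So $F_0-\Phi_z$ has zero gradient at $u_z$, and its value there is at most $-1/4$.

**A global Lipschitz bound.** On the ball $\|x\|\le4\sqrt h$, we have $\|r(x)\|\le13\sqrt h$. Using $|p'(\alpha)|\le|\alpha|/(3W)$ and $0\le\pi'\le1$, on this ball
$$\|\nabla F_0(x)\|\le C\Big(\frac{\sqrt h}W+\frac{h^{3/2}}W+\frac1\omega\Big)\le G,\qquad\text{where }G=\frac{Ch^{3/2}}W .$$
Define
$$F(x)=\min_y\big\{F_0(y)+G\|x-y\|\big\}.$$
The minimum is attained because $F_0\ge0$. The function $F$ is nonnegative, convex and $G$-Lipschitz. It equals $F_0$ wherever $\|\nabla F_0\|\le G$, and in particular on the ball above.

If $y$ attains the minimum for $x$, then $F_0(y+\xi)-F_0(y)\ge F(x+\xi)-F(x)$ for all $\xi$. Every subgradient of $F$ at $x$ therefore equals $\nabla F_0(y)$, so $F$ is differentiable.

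Finally, $F-\Phi_z$ equals $F_0-\Phi_z$ on $\{\|x\|<4\sqrt h\}$, and equals $F$ outside $\mathcal B$. These two open sets cover the space, so $F-\Phi_z$ is locally convex everywhere, and hence convex. Its value and gradient at $u_z$ are those of $F_0-\Phi_z$, which completes the proof. ∎
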